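# On Density Estimation from Smooth Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $L_1$-consistent estimation of the density of an absolutely continuous ergodic measure from one orbit of an unknown diffeomorphism. If the map is $C^2$ on a compact $d$-dimensional manifold and no Lyapunov exponent vanishes, the ordinary kernel estimate is strongly consistent whenever $h_n\to0$ and $nh_n^d\to\infty$, just as for independent samples. No mixing rate or regularity of the density is assumed. On the other hand, no measurable procedure is consistent for all positive-volume ergodic components of $C^\infty$ volume preserving maps of the $d$-torus with exactly $k$ zero exponents, if $2\le k\le d$ and $k\ne d-1$, or if $k=1$ and $d\ge5$. As $k=d-1$ cannot occur, universal estimation on tori of dimension $d=2$ or $d\ge5$ is possible precisely when $k=0$. The same dichotomy holds for estimating the volume of the component. The case $k=1$ remains open for $d=3,4$.

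*AMS 2020 subject classifications:* 62G07, 37D25, 37C40, 60G10.

*Key words and phrases:* Density estimation, smooth ergodic theory, Lyapunov exponents, invariance principle, counterexample.

## 1 Introduction

Let $M$ be a compact $d$-dimensional Riemannian manifold without boundary, with volume $\lambda$. A *smooth system* $(T,\mu)$ consists of a $C^2$ diffeomorphism $T$ of $M$ and an ergodic invariant probability measure $\mu$. If $g:M\to\mathbb R^q$ is Borel and $x$ has distribution $\mu$, then
$$X_i=g(T^{i-1}x),\qquad i=1,2,\ldots \tag{1}$$
is a stationary ergodic process. We wish to estimate the density $f$ of $X_i$, when there is one, without knowing $T$ or $\mu$. In the basic case $M$ is the torus $\mathbb T^d$, the map $g$ identifies it with $[0,1)^d$, and $f=d\mu/d\lambda$.

**Definition:** A *procedure* $\Phi$ assigns a function $\Phi(\cdot\,;x_1,\ldots,x_n)\in L_1(\mathbb R^q)$ to each finite sample, in such a way that its $L_1$ distance from any fixed integrable function is a Borel function of the sample. It is *consistent* for a family of processes if $\|\Phi(\cdot\,;X_1,\ldots,X_n)-f\|_1\to0$ in probability for each of them. It is *strongly consistent* if the convergence is almost sure.

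A smooth system has $d$ Lyapunov exponents, counted with multiplicity. When $\mu\ll\lambda$, the entropy $h_\mu(T)$ is the sum of the positive ones (Pesin (1977), Mañé (1981)). Applying this formula also to $T^{-1}$ shows that the exponents then sum to zero.

**Definition:** $\mathcal P(d,k)$ is the family of processes $X_i=T^{i-1}x$ arising from smooth systems on $\mathbb T^d$ with $\mu\ll\lambda$ and exactly $k$ zero exponents. It is empty when $k=d-1$.

For independent samples, Devroye (1983) showed that a kernel estimate with a probability kernel is consistent if and only if $h_n\to0$ and $nh_n^d\to\infty$. Györfi (1981) proved consistency for ergodic processes having square integrable conditional densities given the past, a hypothesis that a deterministic orbit never meets. Adams and Nobel (1998) proved that no procedure is consistent for all ergodic processes with a marginal density, and that even the Lebesgue measure of the support cannot be estimated. Their processes are orbits of measure preserving maps. These maps come from cutting and stacking, and have infinitely many discontinuities.

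Positive results for dynamical systems have rested on quantitative decay of correlations. Chazottes, Collet and Schmitt (2005) treated interval maps satisfying a variance inequality, with a regularity condition on the density. Dedecker and Merlevède (2017) obtained rates of convergence on the line under summability conditions on dependence coefficients. Hang, Steinwart, Feng and Suykens (2018) proved $L_1$ consistency in any dimension for geometrically $\mathcal C$-mixing systems. Such hypotheses are unavailable for a general chaotic component of a conservative map, although the area of these components has long been measured from single orbits (Umberger and Farmer (1985)). In the negative direction, Colbrook, Mezić and Stepanenko (2024) constructed dynamical systems that defeat algorithms for a different problem, the computation of Koopman spectra.

The gap between these results suggests the following question.

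> Does the obstruction found by Adams and Nobel occur in smooth dynamics, and if so, what property of the system removes it?

The obstruction does occur, and the absence of zero exponents removes it. The table lists the answer for every nonempty family $\mathcal P(d,k)$.

| Zero exponents | Dimension | Consistent procedure |
|---|---|---|
| $k=0$ | $d\ge2$ | Exists (Theorem 1) |
| $k=1$ | $d=1$ | Exists (Theorem 2) |
| $k=1$ | $d=3,4$ | Not decided here |
| $k=1$ | $d\ge5$ | None (Theorem 3) |
| $k\ge2$ | $d=k$ or $d\ge k+2$ | None (Theorem 3) |

Theorem 1 holds on every compact manifold. At the cost of a logarithm in the bandwidth condition, it also covers Lipschitz observations of hyperbolic Sinai–Ruelle–Bowen (SRB) measures, which may be singular, provided that the observations have a density. Theorem 3 uses only $C^\infty$ volume preserving maps.

Adams and Nobel alter their maps on sets of small measure, so that successive processes agree exactly for a long time. Our maps are merely close to one another, and a discontinuous procedure might distinguish them at once. We prevent this by a random change of coordinates, which makes the average behavior of every procedure continuous.

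Section 2 gives the two consistent procedures. The counterexamples are built in Section 3. Section 4 draws conclusions about entropy, about the volume of an ergodic component, and about samples made of several orbits.

## 2 Two Consistent Procedures

### 2.1 Systems without Zero Exponents

Call a smooth system *hyperbolic SRB* if it has no zero exponent, and its entropy is positive and equal to the sum of its positive exponents. By the entropy formula, this includes every smooth system with $\mu\ll\lambda$ and no zero exponent.

Given $K\in L_1(\mathbb R^q)$ with $\int K=1$, put $K_h(u)=h^{-q}K(u/h)$ and
$$\hat f_n(u)=\frac1n\sum_{i=1}^nK_{h_n}(u-X_i).$$

**Theorem 1** *Let $(T,\mu)$ be hyperbolic SRB. Suppose that $g$ is locally Lipschitz on an open set $O$ with $\mu(O)=1$, and that the process (1) has marginal density $f$. If $h_n\to0$, then $\|\hat f_n-f\|_1\to0$ almost surely in each of the following cases:*

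*(a) $nh_n^q/\log n\to\infty$;*

*(b) $q=d$, the map $g$ is one-to-one and locally bi-Lipschitz on $O$, and $nh_n^d\to\infty$.*

**Note:** Part (b) with $O=(0,1)^d$ covers $\mathcal P(d,0)$. For $\mu\ll\lambda$ on another manifold, let $g$ consist of charts with disjoint domains and disjoint images, covering $M$ up to a null set.

The proof uses two known theorems. Sequence spaces carry the metric $\exp(-\min\{|i|:v_i\ne v_i'\})$. The first theorem is due to Sarig (2013) for surfaces and to Ben Ovadia (2018) in general.

**Theorem A** *Let $(T,\mu)$ be a smooth system with positive entropy and no zero exponent. There are a two-sided countable state topological Markov shift $(\Sigma,\sigma)$, an ergodic measure $\hat\mu$ on it, and a Hölder map $\pi:\Sigma\to M$ such that $\pi\sigma=T\pi$ and $\pi_*\hat\mu=\mu$. Projection by $\pi$ preserves the entropy of every invariant measure. The tangent space at $\pi(v)$ has an invariant splitting $E^s(v)\oplus E^u(v)$, Hölder in $v$, whose summands are contracted exponentially in forward and backward time respectively.*

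The second is due to Buzzi and Sarig (2003). For the two-sided form see Sarig (2011), where the two results are combined as they are below.

**Theorem B** *Let $\psi$ be a bounded Hölder function on $\Sigma$. Suppose that an ergodic measure $\hat\mu$ maximizes $h_\nu(\sigma)+\int\psi\,d\nu$ over invariant probabilities $\nu$, and that the maximum is finite. Then $\hat\mu$ is carried by a transitive Markov subshift, on which the conditional probability of $v_0$ given $v_1,v_2,\ldots$ has a positive version $J(v)$. For some $C$ and $\theta<1$,*
$$|\log J(v)-\log J(v')|\le C\theta^r$$
*whenever $r\ge2$ and $v_i=v_i'$ for $0\le i<r$.*

We deduce that an orbit can be cut into pieces that mix rapidly. The lengths of the pieces are known only to be integrable.

**Lemma 1** *Let $(T,\mu)$ be hyperbolic SRB. There are a stationary ergodic sequence $(w_j)_{j\in\mathbb Z}$ on a countable alphabet, positive integers $R_j=R(w_j)$ with finite mean $\bar R$, and points $x_{j,i}=\pi_i((w_{j+t})_{t\in\mathbb Z})$ of $M$, $0\le i<R_j$, such that for some $C$ and $\theta\in(0,1)$:*

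*(i) the points $x_{j,i}$, in lexicographic order, form an orbit of $T$;*

*(ii) $E\sum_{i<R_0}u(x_{0,i})=\bar R\int u\,d\mu$ for bounded measurable $u$;*

*(iii) changing letters $w_t$ with $|t-j|>\ell$ moves $x_{j,i}$ by at most $C\theta^\ell$;*

*(iv) the joint law of $(w_j)_{j\le0}$ and $(w_j)_{j\ge\ell}$ is within $C\theta^\ell$ of the product of their laws in total variation.*

**Proof:** Apply Theorem A, and let $\psi=-\log|\det DT|_{E^u}|$. Ruelle's inequality bounds entropy by the sum of the positive exponents, so $h_\nu(\sigma)+\int\psi\,d\nu\le0$ for every invariant $\nu$. Equality holds for $\hat\mu$, and Theorem B applies.

Fix a state $a$ of positive probability and condition on $v_0=a$. Cut $v$ before each occurrence of $a$ into words $w_j$ of lengths $R_j$. Every concatenation of such words is admissible. Put $x_{0,i}=\pi(\sigma^iv)$. Then (i) follows from $\pi\sigma=T\pi$, (ii) is Kac's formula, and (iii) follows from the Hölder property of $\pi$.

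The conditional probability of $w_0$ given $w_1,w_2,\ldots$ is $\prod_{i<R_0}J(\sigma^iv)$. When $w_0,\ldots,w_r$ are fixed, its logarithm varies by at most $C\sum_{t\ge r+2}\theta^t$. The word process is therefore a Gibbs–Markov process with all transitions allowed. Such a process is exponentially $\psi$-mixing (Aaronson and Denker (2001)), which implies (iv). $\Box$

The next lemma follows the method of Saussol, Troubetzkoy and Vaienti (2002).

**Lemma 2** *Let $(T,\mu)$ be a smooth system with positive entropy, let $c>0$, and put*
$$S_n=\{x:\operatorname{dist}(x,T^tx)\le n^{-c}\text{ for some }1\le t\le\log^2n\}.$$
*Then $\mu(S_n)\to0$.*

**Proof:** Cover $M$ by finitely many balls $B(z_j,r_j)$, so small that the partition they generate has positive entropy. Choose each $r_j$ to be a point of differentiability of $r\mapsto\mu B(z_j,r)$. Then the set $D_\delta$ of points $z$ with $|\operatorname{dist}(z,z_j)-r_j|\le\delta$ for some $j$ has measure $O(\delta)$.

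Let $\Lambda\ge2$ be a Lipschitz constant of $T$. Put $\delta=n^{-c/2}$ and $r=\lfloor c\log n/(2\log\Lambda)\rfloor$. If $x\in S_n$ returns at time $t$, then $\operatorname{dist}(T^ix,T^{i+t}x)\le\delta$ for $0\le i<r$. Outside a set of measure $O(r\delta)$, none of these points $T^ix$ lies in $D_\delta$. The initial $r$-block of the itinerary of $x$ then recurs at time $t=O(r^2)$.

For an ergodic finite-alphabet process of entropy $h$, the first recurrence time of the initial $r$-block is $e^{r(h+o(1))}$ almost surely (Ornstein and Weiss (1993); Shields (1996), Section II.5). As $h>0$, the probability of so early a recurrence tends to zero. $\Box$

**Proof of Theorem 1:** *Reductions.* Since $\|K_h*f-f\|_1\to0$ as $h\to0$, it suffices to compare $\hat f_n$ with $K_{h_n}*f$. Replacing $K$ by $K'$ changes each of them by at most $\|K-K'\|_1$. We may therefore take $K$ to be Lipschitz with compact support.

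Let $\chi:M\to[0,1]$ be Lipschitz with compact support in $O$, and define
$$\kappa_n(z)=\chi(z)K_{h_n}(\cdot-g(z)),\qquad \Delta_n(x)=\Big\|\frac1n\sum_{i<n}\kappa_n(T^ix)-\int\kappa_n\,d\mu\Big\|_1 .$$
By the ergodic theorem, the asymptotic error caused by inserting $\chi$ is at most $2\|K\|_1\int(1-\chi)\,d\mu$, which can be made arbitrarily small. It is thus enough to prove that $\Delta_n\to0$ almost everywhere. The function $\limsup\Delta_n$ is invariant, and by (ii) the law of $x_{0,0}$ is absolutely continuous with respect to $\mu$. So we need only show that $\Delta_n(x_{0,0})\to0$ almost surely.

The functions $\kappa_n(z)$ all vanish outside one bounded subset of $\mathbb R^q$. For large $n$ we have $h_n\ge1/n$, and hence
$$\|\kappa_n(z)\|_1\le C,\qquad \|\kappa_n(z)\|_2^2\le Ch_n^{-q},\qquad \|\kappa_n(z)-\kappa_n(z')\|_1\le Cn\operatorname{dist}(z,z'). \tag{2}$$

*Blocks.* Fix a positive integer $N$. Constants written $C_N$ may depend on $N$, and those written $C$ do not. Put
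$$m=\lfloor n/\bar R\rfloor,\qquad \ell=\Big\lceil\frac{3\log n}{\log(1/\theta)}\Big\rceil,\qquad L=N^2\ell,\qquad B=\Big\lfloor\frac m{L+3\ell}\Big\rfloor .$$
Starting at $0$, mark off $B$ blocks of $L$ consecutive indices, each followed by a gap of length $3\ell$. Call a pair $(j,i)$ with $i<R_j$ *retained* if $j$ lies in a block and $R_j\le N$.

Obtain $\tilde x_{j,i}$ from $x_{j,i}$ by replacing all $w_t$ with $|t-j|>\ell$ by one fixed letter. By (iii) and (2), this changes $\kappa_n(x_{j,i})$ by $O(n^{-2})$ in $L_1$. Let $Z_b$ be the sum of $\kappa_n(\tilde x_{j,i})$ over the retained pairs of block $b$, and put
$$V_n=\frac1n\Big\|\sum_{b=1}^B(Z_b-EZ_b)\Big\|_1 .$$

The first $m$ words account for $n+o(n)$ points of the orbit. The number of these points that are not retained is at most
$$\sum_{j<m}R_jI\{R_j>N\}+3m/N+C_N\log n .$$
Using the ergodic theorem for the sums, and (ii) for their expectations, we find that almost surely
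$$\limsup_n|\Delta_n(x_{0,0})-V_n|\le C\big(E[R_0I\{R_0>N\}]+1/N\big).$$
The right side tends to zero as $N\to\infty$. It remains to show that $V_n\to0$ almost surely for fixed $N$.

Each $Z_b$ is a function of the letters within distance $\ell$ of its block. By (iv), the joint law of these $B$ strings is within $CB\theta^\ell\le Cn^{-2}$ of that of independent copies. Let $V_n^*$ be computed from such copies. Changing one copy changes $V_n^*$ by at most $CNL/n$. The bounded differences inequality of McDiarmid (1989) gives
$$P\{V_n>EV_n^*+t\}\le Cn^{-2}+\exp\big(-t^2n/(C_N\log n)\big).$$
This bound is summable, so the theorem follows once $EV_n^*\to0$.

*The expected error.* If $Z_1',\ldots,Z_B'$ are independent, identically distributed functions vanishing outside our bounded set, the Cauchy–Schwarz inequality gives
$$E\Big\|\sum_b(Z_b'-EZ_b')\Big\|_1\le C\big(B\,E\|Z_1'\|_2^2\big)^{1/2}. \tag{3}$$
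Since $B\le n/L$ and $\|Z_1\|_2^2\le C(NL)^2h_n^{-q}$, we obtain
$$EV_n^*\le C_N\Big(\frac{\log n}{nh_n^q}\Big)^{1/2}.$$
This proves (a). In case (b) it disposes of those $n$ for which $nh_n^d\ge\log^2n$. For the remaining large $n$ we have $h_n\le n^{-1/(2d)}$.

Call a retained pair *crowded* if the support of its summand meets that of a later summand in the same block. Let $Q$ be the number of crowded pairs in the first block. Let $Z_b'$ be the sum of the uncrowded summands of $Z_b$. These have disjoint supports, so $\|Z_b'\|_2^2\le CNLh_n^{-d}$. By (2) and (3),
$$EV_n^*\le C_N(nh_n^d)^{-1/2}+C\,EQ/L .$$

The map $g$ is bi-Lipschitz on the compact support of $\chi$. If $(j,i)$ is crowded, it follows that $x_{j,i}$ is within $C(h_n+\theta^\ell)\le n^{-1/(3d)}$ of a later orbit point from its block. Taking $c=1/(3d)$ in Lemma 2 and using (ii), we get
$$EQ/L\le N\,P\{R_0+\cdots+R_{L-1}>\log^2n\}+\bar R\,\mu(S_n).$$
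The first term is at most $NL\bar R/\log^2n$ by Markov's inequality. Both terms tend to zero. $\Box$

### 2.2 Diffeomorphisms of the Circle

In dimension one the exponent is always zero. Here the order structure of the circle can take the place of hyperbolicity.

**Theorem 2** *Cut the circle into half-open arcs at $X_1,\ldots,X_m$, where $m=\lfloor n^{1/3}\rfloor$. The histogram of $X_1,\ldots,X_n$ on these arcs is strongly consistent for $\mathcal P(1,1)$.*

**Proof:** The map $F(x)=\mu[0,x) \bmod 1$ carries $\mu$ to Lebesgue measure and intertwines $T$ with an isometry of the circle. This isometry is ergodic, so it is rotation by an irrational $\alpha$. By Denjoy's theorem every orbit of $T$ is dense, and therefore $F$ is a homeomorphism.

The image under $F$ of each cell has the form $J=[a,a+j\alpha)$ with $|j|<m$. We use the identity of Hecke (1922),
$$I_J(u)-\lambda(J)=\{u-a-j\alpha\}-\{u-a\},$$
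in which braces denote fractional parts. Its sum along an orbit telescopes. Hence the relative frequency of each cell differs from its probability by at most $m/n$.

The histogram is thus within $m^2/n$ in $L_1$ of the function obtained by averaging $f$ over the cells. That function converges to $f$, because the cell lengths tend to zero. $\Box$

## 3 Counterexamples

Let $\mathcal P^*(d,k)$ consist of the processes in $\mathcal P(d,k)$ for which $T$ is $C^\infty$ and volume preserving, and $\mu$ is uniform on a set $E$ with $\lambda(E)\in\{1,1/2\}$. A *consistent test* is a sequence of Borel maps $\psi_n:(\mathbb T^d)^n\to\{0,1\}$ such that $\psi_n(X_1,\ldots,X_n)$ tends in probability to $0$ when $\lambda(E)=1$, and to $1$ when $\lambda(E)=1/2$. We first find a condition that excludes such tests, and then construct maps that satisfy it.

### 3.1 Random Changes of Coordinates

**Lemma 3** *For $d\ge2$ there is a random $C^\infty$ volume preserving diffeomorphism $G$ of $\mathbb T^d$ with the following property. For every $n$ and every bounded Borel function $\psi$, the function*
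$$\bar\psi(x_1,\ldots,x_n)=E\,\psi(Gx_1,\ldots,Gx_n)$$
*is continuous at each $n$-tuple of distinct points.*

**Proof:** On any torus $\mathbb T^r$ consider the random function
$$a(v)=\sum_{m\in\mathbb Z^r}e^{-|m|}\big(\xi_m\cos2\pi m\cdot v+\xi_m'\sin2\pi m\cdot v\big),$$
with independent standard normal coefficients. It is almost surely smooth. Its values at distinct points form a nondegenerate Gaussian vector, since a nonzero signed measure has a nonzero Fourier coefficient. The covariance of this vector is continuous in the points.

Write $x=(u,v)\in\mathbb T\times\mathbb T^{d-1}$, and let $G=G_3G_2G_1$, where
$$G_1(u,v)=(u+a_1(v),v),\qquad G_2(u,v)=(u,v+a_2(u)),\qquad G_3(u,v)=(u+a_3(v),v).$$
Here $a_1$, $a_3$ and the $d-1$ components of $a_2$ are independent functions of the above kind.

If $u_1,\ldots,u_n$ are distinct, the tuple $(G_3G_2x_i)_{i\le n}$ has density
$$p_{\mathbf u}(\mathbf v'-\mathbf v)\,p'_{\mathbf v'}(\mathbf u'-\mathbf u)$$
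at $(\mathbf u',\mathbf v')$. In this formula $p_{\mathbf u}$ is the density of $(a_2(u_i))_i$ modulo one. Likewise $p'_{\mathbf v'}$ is the density of $(a_3(v_i'))_i$ modulo one, which exists for almost every $\mathbf v'$. The product is continuous in $(\mathbf u,\mathbf v)$. By Scheffé's lemma, $E\psi(G_3G_2x_1,\ldots,G_3G_2x_n)$ is continuous wherever the $u_i$ are distinct.

If the $x_i$ are distinct, the points $G_1x_i$ almost surely have distinct first coordinates. Conditioning on $G_1$ and using bounded convergence finishes the proof. $\Box$

**Definition:** Let $\{T_\zeta:\zeta\in\mathcal Z\}$ be $C^\infty$ volume preserving diffeomorphisms of $\mathbb T^d$, where $\mathcal Z$ is a nonempty complete metric space and $(\zeta,x)\mapsto T_\zeta x$ is continuous. Let $\mathcal Z_1$ be the set of $\zeta$ for which $\lambda$ is ergodic. Let $\mathcal Z_2$ be the set for which $\lambda$ has two ergodic components, each of volume $1/2$. The family is *ambiguous of type $k$* if both sets are dense, and all the ergodic components belonging to $\zeta\in\mathcal Z_1\cup\mathcal Z_2$ have exactly $k$ zero exponents.

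**Lemma 4** *If $d\ge2$ and $\mathbb T^d$ carries an ambiguous family of type $k$, then $\mathcal P^*(d,k)$ has no consistent test.*

**Proof:** Suppose that $(\psi_n)$ is such a test, and put
$$U_n(\zeta)=\int\bar\psi_n(x,T_\zeta x,\ldots,T_\zeta^{n-1}x)\,dx .$$
Conjugation by $G$ preserves exponents and the volumes of ergodic components. Apply the test to the components of $GT_\zeta G^{-1}$ for each realization of $G$. Bounded convergence shows that $U_n\to0$ on $\mathcal Z_1$ and $U_n\to1$ on $\mathcal Z_2$.

For $\zeta\in\mathcal Z_2$, almost every point is nonperiodic, so $U_n$ is continuous at $\zeta$ by Lemma 3. Each open set
$$O_r=\bigcup_{n\ge r}\operatorname{int}\{U_n>1/2\}$$
therefore contains $\mathcal Z_2$, and is dense.

The dense set $\mathcal Z_1$ is a $G_\delta$. Indeed, $\zeta\in\mathcal Z_1$ if and only if $\inf_n\|n^{-1}\sum_{i<n}e\circ T_\zeta^i\|_2=0$ for each nontrivial character $e$. By Baire's theorem some $\zeta\in\mathcal Z_1$ lies in every $O_r$. Then $U_n(\zeta)>1/2$ infinitely often, a contradiction. $\Box$

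### 3.2 Limits of Translations

The first family comes from the construction of Anosov and Katok (1970); see also Fayad and Katok (2004). The use of Baire category in this setting goes back to Fathi and Herman (1977).

**Theorem C** *Let $R_t(x,y)=(x+t,y)$ on the annulus $\mathbb T\times[0,1]$. If $t$ is rational, every $C^\infty$ neighborhood of $R_t$ contains an ergodic area preserving diffeomorphism that is a $C^\infty$ limit of maps $H_jR_{t_j}H_j^{-1}$, where each $H_j$ is an area preserving $C^\infty$ diffeomorphism equal to the identity near the boundary.*

**Lemma 5** *If $2\le k\le d$ and $k\ne d-1$, then $\mathbb T^d$ carries an ambiguous family of type $k$.*

**Proof:** Consider the maps $HRH^{-1}$ of $\mathbb T^2$, with $R$ a translation and $H$ an area preserving $C^\infty$ diffeomorphism. Let $\mathcal A$ be their closure in the group of $C^\infty$ diffeomorphisms. This space is completely metrizable and invariant under area preserving conjugation. Ergodic maps are dense in it, because ergodic translations are dense among translations.

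Maps with two ergodic components of area $1/2$ are also dense. Every rational translation is conjugate under $SL_2(\mathbb Z)$ to a horizontal one, so it suffices to approximate a rational horizontal translation. To do this, place rescaled copies of a map from Theorem C on $\mathbb T\times[0,1/2]$ and $\mathbb T\times[1/2,1]$. The two copies of $H_j$ form a smooth map of the torus. The resulting conjugates converge in $C^\infty$ to an element of $\mathcal A$ of the required kind.

No element of $\mathcal A$ has a hyperbolic periodic point. Such a point would persist under perturbation, and conjugates of translations have none. By Katok (1980), a smooth system without zero exponents has a hyperbolic periodic point. Since the two exponents sum to zero, both vanish for every ergodic measure of every $S\in\mathcal A$.

Now take $\mathcal Z=\mathcal A\times\mathbb T^{k-2}$ and $T_{(S,\tau)}=S\times R_\tau\times A$. Here $R_\tau$ is translation by $\tau$, the map $A$ is a fixed hyperbolic automorphism of $\mathbb T^{d-k}$, and factors of dimension zero are omitted. An ergodic component of $S$ has countably many eigenvalues, so its product with $R_\tau$ is ergodic for almost every $\tau$. A further product with the mixing map $A$ preserves ergodicity. Thus $\mathcal Z_1$ and $\mathcal Z_2$ are dense, and exactly $k$ exponents vanish. $\Box$

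### 3.3 A Family with One Zero Exponent

Theorem 2 shows that a circle diffeomorphism cannot play the role of $S$ above. We start instead from a discontinuous one-dimensional map, studied by Veech (1969). Its orbits will be represented by surfaces in $\mathbb T^3$, and the motion along these surfaces will be made hyperbolic.

Fix an irrational $\alpha$. For real $\beta$ define $c_\beta(s)=(-1)^{\lfloor s\rfloor-\lfloor s-\beta\rfloor}$ on $\mathbb T$. When $0<\beta<1$, this function is $-1$ on $[0,\beta)$ and $+1$ elsewhere. On $\mathbb T\times\{\pm1\}$, with its uniform measure, let
$$V_\beta(s,\epsilon)=(s+\alpha,\ c_\beta(s)\epsilon).$$

**Lemma 6** *There is a dense set $\Gamma\subset\mathbb R$, with dense complement, such that $V_\beta$ has two ergodic components of measure $1/2$ when $\beta\in\Gamma$, and is ergodic otherwise.*

**Proof:** Let $\Gamma$ be the set of $\beta$ such that $c_\beta(s)=v(s+\alpha)v(s)$ almost everywhere, for some measurable $v:\mathbb T\to\{\pm1\}$. A real invariant function of $V_\beta$ has the form $v_0(s)+\epsilon v_1(s)$, where $v_0$ and $|v_1|$ are constant and $v_1(s+\alpha)c_\beta(s)=v_1(s)$. So $V_\beta$ is ergodic if $\beta\notin\Gamma$. If $\beta\in\Gamma$, its components are $\{\epsilon=\pm v(s)\}$.

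The identity $c_{\beta+\beta'}(s)=c_\beta(s)c_{\beta'}(s-\beta)$ shows that $\Gamma$ is a group containing $2\alpha$. It also contains $2$, so it is dense. It does not contain $1$, because $-1$ is not an eigenvalue of an irrational rotation. Hence the dense set $1+\Gamma$ lies in its complement. $\Box$

Regard $\mathbb T^3$ as $[0,1]\times\mathbb T\times\mathbb T$, with coordinates $(x,y,s)$ and with $(1,y,s)$ identified with $(0,y,s+\alpha)$. The standard coordinates are then $(x,y,s+\alpha x)$. The fields $\partial_x,\partial_y$ and the form $ds$ are globally defined. The integral surfaces of $ds=0$ will be called *leaves*.

For $\beta\in[1/3,2/3]$, let $w(x,s)=x/2$ if $0<s<\beta$, and $w(x,s)=0$ if $\beta<s<1$. Define the *wall*
$$W_\beta=\big\{s\in\{0,\beta\}\big\}\ \cup\ \big\{y-w(x,s)\in\{0,1/2\}\big\},\qquad 0\le x\le1 .$$
It is a compact null set. Off the wall, and for $0\le x<1$, let $\Pi(x,y,s)=(s,\epsilon)$, where $\epsilon=1$ if $y-w(x,s)\in(0,1/2)$ and $\epsilon=-1$ otherwise.

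The map $\Pi$ preserves measure, and each of its fibers is a strip in a leaf. Apart from finitely many values of $s$, the strip labeled $(s,\epsilon)$ continues across $x=1$ into the strip labeled $V_\beta(s,\epsilon)$.

The set $\{(\beta,p):\beta\in[1/3,2/3],\ p\in W_\beta\}$ is compact. Choose a nonnegative function $\rho_\beta(p)$, smooth in $(\beta,p)$, that vanishes exactly on this set. Let $\mathcal V$ be the space of real trigonometric polynomials in $(x,y)$ of degree at most one in each variable, with basis $e_1,\ldots,e_9$. For $e\in\mathcal V$ put
$$Y_e=(\partial_yH)\,\partial_x-(\partial_xH)\,\partial_y,\qquad H=\rho_\beta e .$$
The flow of $Y_e$ preserves volume, the form $ds$, and every leaf. It fixes $W_\beta$ pointwise, since $\rho_\beta$ and its gradient vanish there.

Elements of $\mathcal V$ realize every 2-jet in $(x,y)$ at any given point. Multiplication by a nonvanishing function is a bijection on jets. Hence the following holds.

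(J) *At each $p\notin W_\beta$, one can choose $e$ so that $Y_e(p)$ is any prescribed vector tangent to the leaf, and the derivative of $Y_e$ along the leaf at $p$ is any prescribed traceless matrix.*

**Lemma 7** *If $u\in L_2(\mathbb T^3)$ is invariant under the flows of $Y_{e_1},\ldots,Y_{e_9}$, then $u=v\circ\Pi$ for some $V_\beta$-invariant $v$. Conversely, every function of this form is invariant under the flow of each $Y_e$.*

**Proof:** Invariance gives $Y_{e_i}u=0$ in the sense of distributions. By (J), it follows that $\partial_xu=\partial_yu=0$ off the wall. Thus $u$ is almost everywhere a function of the strip label, and its values agree on strips that join across $x=1$.

For the converse, a trajectory that starts off the wall stays in its leaf and never meets the wall. Its label therefore remains in one orbit of $V_\beta$. $\Box$

We shall drive these flows by a hyperbolic automorphism $A$ of $\mathbb T^m$. Consider in general a smooth skew product $F(\xi,p)=(A\xi,F_\xi p)$ whose fiber is a compact manifold. Write $F^n_\xi$ for the fiber maps of $F^n$. Let $\Lambda\ge1$ bound the Lipschitz constants of all $F_\xi^{\pm1}$. Let $\delta$ bound the norm of $A$ on its stable subspace and that of $A^{-1}$ on the unstable subspace of $A$. Call $F$ *dominated* if $\delta\Lambda<1$.

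If $F$ is dominated and $\eta$ lies on the local stable manifold of $\xi$, define the *holonomy*
$$\Theta^s_{\xi\eta}=\lim_{n\to\infty}(F^n_\eta)^{-1}F^n_\xi .$$
Successive terms differ by at most $C(\delta\Lambda)^n\operatorname{dist}(\xi,\eta)$, and the $n$th term is $\Lambda^{2n}$-Lipschitz. The limits are therefore uniformly Hölder homeomorphisms that depend continuously on $(\xi,\eta)$. They intertwine the fiber maps, and the orbits of $(\xi,p)$ and $(\eta,\Theta^s_{\xi\eta}p)$ are forward asymptotic. Unstable holonomies $\Theta^u$ are defined in the same way from $F^{-1}$.

The existence of these holonomies gives the following special case of the invariance principle of Avila and Viana (2010, Theorem D).

**Theorem D** *Let $F$ be dominated, and let $\nu$ be an $F$-invariant probability that projects to Lebesgue measure on $\mathbb T^m$. If all Lyapunov exponents along the fibers vanish $\nu$-almost everywhere, then the conditional measures $\nu_\xi$ on the fibers can be chosen weakly continuous in $\xi$.*

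We shall contradict this conclusion along homoclinic orbits, as Bonatti, Gómez-Mont and Viana (2003) did for matrix cocycles.

**Lemma 8** *If $d\ge5$, then $\mathbb T^d$ carries an ambiguous family of type $1$.*

**Proof:** *Construction.* Let $m=d-3$, and let $A_0$ be a hyperbolic automorphism of $\mathbb T^m$. Points homoclinic to $0$ are dense, and the orbit of each accumulates only at $0$. We can therefore choose nonzero homoclinic points $\xi_1,\ldots,\xi_{18}$ on distinct orbits.

Choose a smooth map $\xi\mapsto e(\xi)\in\mathcal V$ that takes the values $e_1,\ldots,e_9,\sqrt2e_1,\ldots,\sqrt2e_9$ at these points, and vanishes at all other points of their orbits. Let $\Psi_\xi$ be the time-one map of $Y_{e(\xi)}$.

The derivative of $\Psi_\xi$ along the leaves is a matrix $B_\xi(p)\in SL_2(\mathbb R)$. It defines a lift
$$\hat\Psi_\xi(p,l)=(\Psi_\xi p,\ B_\xi(p)l)$$
to $\mathbb T^3\times\mathbb P^1$, where $\mathbb P^1$ is the space of lines in the plane. This lift is the time-one map of a vector field $\hat Y_{e(\xi)}$, and $\hat Y_e$ is linear in $e$.

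Let $A$ be a power of $A_0$ so high that
$$T_\beta(\xi,p)=(A\xi,\Psi_\xi p)\qquad\text{and}\qquad \hat T_\beta(\xi,p,l)=(A\xi,\hat\Psi_\xi(p,l))$$
are dominated for all $\beta\in\mathcal Z=[1/3,2/3]$. The maps $T_\beta$ are $C^\infty$ and volume preserving, and they depend continuously on $\beta$.

*Ergodic components.* We use Hopf's argument. Let $\varphi$ be a continuous real function on $\mathbb T^d$. Let $\varphi^+$ and $\varphi^-$ be the upper limits of its forward and backward ergodic averages, and write $\varphi^\pm_\xi=\varphi^\pm(\xi,\cdot)$. Then $\varphi^+_\xi=\varphi^-_\xi$ in $L_2(\mathbb T^3)$ for all $\xi$ in a set $\Xi$ of full measure.

In a small product neighborhood in $\mathbb T^m$, choose $\xi^*$ so that almost every point of its local unstable manifold is in $\Xi$. Let $\eta=\eta(\xi)$ be the point where this manifold meets the local stable manifold of $\xi$. For almost every $\xi$ we have $\eta\in\Xi$, and so
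$$\varphi^+_\xi=\varphi^+_\eta\circ\Theta^s_{\xi\eta}=\varphi^-_{\xi^*}\circ\Theta^u_{\eta\xi^*}\circ\Theta^s_{\xi\eta}.$$
The holonomies preserve volume, being uniform limits of maps that do. The right side is therefore a continuous $L_2$-valued function of $\xi$. Thus $\varphi^+_\xi$ has a continuous version $u_\xi$ on $\mathbb T^m$, and $u_{A\xi}\circ\Psi_\xi=u_\xi$ for every $\xi$.

Along the orbit of $\xi_j$, the fiber map is the identity except at $\xi_j$. Letting time tend to $-\infty$ and to $+\infty$ gives $u_{\xi_j}=u_0=u_{A\xi_j}$. Consequently
$$u_0\circ\Psi_{\xi_j}=u_0,\qquad 1\le j\le18 . \tag{4}$$
The times at which the flow of $Y_{e_i}$ fixes $u_0$ form a closed group containing $1$ and $\sqrt2$. So the whole flow fixes $u_0$.

By Lemma 7, $u_0=v\circ\Pi$ with $v$ invariant, and $u_0$ is fixed by every $\Psi_\xi$. The continuous function $\|u_\xi-u_0\|_2$ is then $A$-invariant. It is therefore constant, and equal to its value zero at $\xi=0$.

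The functions $\varphi^+$ are dense among the invariant $L_2$ functions. Together with the converse part of Lemma 7, this shows that the ergodic components of $T_\beta$ are the sets $\mathbb T^m\times\Pi^{-1}D$, where $D$ is an ergodic component of $V_\beta$. By Lemma 6, both $\mathcal Z_1$ and $\mathcal Z_2$ are dense.

*Exponents.* Let $\mu$ be normalized volume on one of these components. The derivative of $T_\beta$ is block triangular. Its diagonal blocks are $A$, the matrix $B_\xi(p)$, and the scalar $1$ coming from the invariant form $ds$. The exponents of $\mu$ are thus those of $A$, a pair $\pm\gamma$, and $0$. We must show that $\gamma\ne0$.

Suppose that $\gamma=0$. By compactness of $\mathbb P^1$, some $\hat T_\beta$-invariant probability $\nu$ projects to $\mu$. The fiber derivative of $\hat T_\beta$ is block triangular with one additional block, the derivative of the projective action. For $B\in SL_2(\mathbb R)$, that derivative lies between $\|B\|^{-2}$ and $\|B\|^2$. Hence all fiber exponents of $\nu$ vanish, and Theorem D provides continuous conditional measures $\nu_\xi$.

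By continuity, $\nu_{A\xi}=(\hat\Psi_\xi)_*\nu_\xi$ for all $\xi$, and $\nu_0$ projects to normalized volume on $\Pi^{-1}D$. The argument at (4) shows that $\nu_0$ is invariant under the flows of $\hat Y_{e_1},\ldots,\hat Y_{e_9}$. Therefore
$$\int\hat Y_e\varphi\,d\nu_0=0\qquad\text{for all }e\in\mathcal V\text{ and all smooth }\varphi. \tag{5}$$

Fix $(p,l)$ with $p\notin W_\beta$. The fields $\hat Y_e$ are tangent to the three-dimensional manifolds $(\text{leaf})\times\mathbb P^1$. By (J), three of them, say $Z_1,Z_2,Z_3$, form a frame for these manifolds near $(p,l)$.

Using (J) again, choose $Z=\hat Y_e$ so that $Y_e(p)=0$ and the derivative of $Y_e$ along the leaf has eigenvalues $1$ and $-1$, with $l$ the eigenline for $1$. Then $Z(p,l)=0$, so locally $Z=\sum a_iZ_i$ with smooth $a_i$ vanishing at $(p,l)$.

At this point, $\sum Z_ia_i$ is the trace of the linearization of $Z$ on $(\text{leaf})\times\mathbb P^1$. The two leaf directions contribute $1$ and $-1$. The projective direction contributes $-2$, because the slope of a line relative to the two eigenlines is multiplied by $e^{-2t}$ in time $t$. Hence $\sum Z_ia_i<0$ near $(p,l)$.

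For smooth $\varphi\ge0$ supported in this neighborhood, (5) gives
$$0=\int\Big(\sum_iZ_i(a_i\varphi)-Z\varphi\Big)d\nu_0=\int\varphi\sum_iZ_ia_i\,d\nu_0 .$$
It follows that $(p,l)$ is not in the support of $\nu_0$. Thus $\nu_0$ is carried by $W_\beta\times\mathbb P^1$. This is impossible, since $W_\beta$ is null and the projection of $\nu_0$ is absolutely continuous. So $\gamma\ne0$, and exactly one exponent vanishes. $\Box$

### 3.4 The Impossibility Theorem

**Theorem 3** *Suppose that $2\le k\le d$ and $k\ne d-1$, or that $k=1$ and $d\ge5$. Then $\mathcal P^*(d,k)$ admits neither a consistent test nor a consistent density estimation procedure.*

**Proof:** The first assertion follows from Lemmas 4, 5 and 8. The uniform density on a set of volume $1/2$ is at $L_1$ distance $1$ from the uniform density on $[0,1)^d$. If $\Phi$ were consistent, then
$$\psi_n=I\big\{\|\Phi(\cdot\,;x_1,\ldots,x_n)-I_{[0,1)^d}\|_1>1/2\big\}$$
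would be a consistent test. $\Box$

## 4 Some Consequences

Theorems 1 and 3 combine to give the characterization announced in the introduction.

**Corollary 1** *Let $d=2$ or $d\ge5$. A nonempty family $\mathcal P(d,k)$ admits a consistent procedure if and only if $k=0$. In that case the kernel estimate is strongly consistent whenever $h_n\to0$ and $nh_n^d\to\infty$.*

In dimension two the dividing line can be expressed through entropy.

**Corollary 2** *Among smooth systems on $\mathbb T^2$ with $\mu\ll\lambda$, those of positive entropy admit a common strongly consistent procedure, while those of zero entropy admit no common consistent procedure. For $d\ge4$, no procedure is consistent for all smooth systems on $\mathbb T^d$ with $\mu\ll\lambda$ and positive entropy.*

**Proof:** By the entropy formula, the first two families are $\mathcal P(2,0)$ and $\mathcal P(2,2)$, and the last contains $\mathcal P(d,2)$. $\Box$

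The next result is the smooth counterpart of the results of Adams and Nobel on estimating the support.

**Corollary 3** *Let $T$ be a $C^2$ volume preserving diffeomorphism of $\mathbb T^d$, and let $E$ be an ergodic component of positive volume with no zero exponent. If $h_n\to0$ and $nh_n^d\to\infty$, then*
$$\lambda\big(\{\hat f_n>1/2\}\,\triangle\,E\big)\to0$$
*for almost every starting point in $E$. For the pairs $(d,k)$ of Theorem 3, no sequence of Borel statistics converges in probability to $\lambda(E)$ for every process in $\mathcal P^*(d,k)$.*

**Proof:** The density is at least $1$ on $E$ and vanishes elsewhere. The symmetric difference therefore has measure at most $2\|\hat f_n-f\|_1$, and Theorem 1 applies. For the second assertion, comparing a consistent estimate of $\lambda(E)$ with $3/4$ would give a consistent test. $\Box$

**Corollary 4** *Theorem 3 remains true if one observes any fixed number $r$ of orbits, started independently according to $\mu$.*

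**Proof:** In Lemma 4, integrate over $r$ independent uniform starting points. For $\zeta\in\mathcal Z_2$ the $rn$ observed points are almost surely distinct, so $U_n$ is still continuous at $\zeta$. All the starting points fall in the same component with probability $2^{1-r}$. Hence $\liminf U_n\ge2^{1-r}$ on $\mathcal Z_2$, while $U_n\to0$ on $\mathcal Z_1$. The category argument now applies with threshold $2^{-r}$. $\Box$

**Remark:** Lemma 8 uses three dimensions for the leaves and their labels, and at least two for the automorphism that drives the motion. We do not know whether $\mathcal P(3,1)$ or $\mathcal P(4,1)$ admits a consistent procedure.

## References

[1] J. Aaronson and M. Denker (2001). Local limit theorems for partial sums of stationary sequences generated by Gibbs–Markov maps. *Stoch. Dyn.*, 1 193-237.

[2] T.M. Adams and A.B. Nobel (1998). On density estimation from ergodic processes. *Ann. Probab.*, 26 794-804.

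[3] D.V. Anosov and A.B. Katok (1970). New examples in smooth ergodic theory. Ergodic diffeomorphisms. *Trans. Moscow Math. Soc.*, 23 1-35.

[4] A. Avila and M. Viana (2010). Extremal Lyapunov exponents: an invariance principle and applications. *Invent. Math.*, 181 115-189.

[5] S. Ben Ovadia (2018). Symbolic dynamics for non-uniformly hyperbolic diffeomorphisms of compact smooth manifolds. *J. Mod. Dyn.*, 13 43-113.

[6] C. Bonatti, X. Gómez-Mont and M. Viana (2003). Généricité d'exposants de Lyapunov non-nuls pour des produits déterministes de matrices. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 20 579-624.

[7] J. Buzzi and O. Sarig (2003). Uniqueness of equilibrium measures for countable Markov shifts and multidimensional piecewise expanding maps. *Ergodic Theory Dynam. Systems*, 23 1383-1400.

[8] J.-R. Chazottes, P. Collet and B. Schmitt (2005). Statistical consequences of the Devroye inequality for processes. Applications to a class of non-uniformly hyperbolic dynamical systems. *Nonlinearity*, 18 2341-2364.

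[9] M.J. Colbrook, I. Mezić and A. Stepanenko (2024). Limits and powers of Koopman learning. Preprint.

[10] J. Dedecker and F. Merlevède (2017). Density estimation for $\tilde\beta$-dependent sequences. *Electron. J. Stat.*, 11 981-1021.

[11] L. Devroye (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.*, 11 896-904.

[12] A. Fathi and M.R. Herman (1977). Existence de difféomorphismes minimaux. *Astérisque*, 49 37-59.

[13] B. Fayad and A. Katok (2004). Constructions in elliptic dynamics. *Ergodic Theory Dynam. Systems*, 24 1477-1520.

[14] L. Györfi (1981). Strongly consistent density estimate from ergodic sample. *J. Multivariate Analysis*, 11 81-84.

[15] H. Hang, I. Steinwart, Y. Feng and J.A.K. Suykens (2018). Kernel density estimation for dynamical systems. *J. Mach. Learn. Res.*, 19. arXiv:1607.03792.

[16] E. Hecke (1922). Über analytische Funktionen und die Verteilung von Zahlen mod. eins. *Abh. Math. Sem. Univ. Hamburg*, 1 54-76.

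[17] A. Katok (1980). Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. *Publ. Math. IHÉS*, 51 137-173.

[18] R. Mañé (1981). A proof of Pesin's formula. *Ergodic Theory Dynam. Systems*, 1 95-102.

[19] C. McDiarmid (1989). On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge Univ. Press, 148-188.

[20] D. Ornstein and B. Weiss (1993). Entropy and data compression schemes. *IEEE Trans. Inform. Theory*, 39 78-83.

[21] Ya.B. Pesin (1977). Characteristic Lyapunov exponents and smooth ergodic theory. *Russian Math. Surveys*, 32(4) 55-114.

[22] O. Sarig (2011). Bernoulli equilibrium states for surface diffeomorphisms. *J. Mod. Dyn.*, 5 593-608.

[23] O. Sarig (2013). Symbolic dynamics for surface diffeomorphisms with positive entropy. *J. Amer. Math. Soc.*, 26 341-426.

[24] B. Saussol, S. Troubetzkoy and S. Vaienti (2002). Recurrence, dimensions, and Lyapunov exponents. *J. Statist. Phys.*, 106 623-634.

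[25] P.C. Shields (1996). *The Ergodic Theory of Discrete Sample Paths.* American Mathematical Society, Providence.

[26] D.K. Umberger and J.D. Farmer (1985). Fat fractals on the energy surface. *Phys. Rev. Lett.*, 55 661-664.

[27] W.A. Veech (1969). Strict ergodicity in zero dimensional dynamical systems and the Kronecker–Weyl theorem mod 2. *Trans. Amer. Math. Soc.*, 140 1-33.
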